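# Converse sufficiency theorems for mixed constrained control problems

Claude

*Autonomous unpublished manuscript*

## Abstract

For linear-convex optimal control problems with mixed constraints, the normal form of the weak maximum principle is sufficient for optimality. We prove local converses, assuming that the equality and nearly active inequality constraints have uniformly full rank in the unconstrained control. If sufficiency holds near a process for every linear cost, then near that process the constraint set is convex and the Lipschitz dynamics are affine on it.

For continuously differentiable dynamics whose constrained linearization is controllable on an initial and a final interval, we also prove a lower bound. The process is a normal extremal for $n+1$ explicit costs, where $n$ is the state dimension. The largest of its optimality gaps for these costs dominates the error of a linearizing change of state variables on the intermediate interval. Under the same assumptions, sufficiency for state-independent costs alone makes the system linear-convex there in suitable coordinates. Examples show that $n$ costs are too few, that neither controllability assumption can be dropped, and that full rank of the active constraints alone is not enough.

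*Keywords:* Optimal control; Mixed constraints; Sufficient conditions; State space linearization

## 1. Introduction

In this paper we determine how far the sufficiency of the weak maximum principle for all convex costs extends beyond linear systems. We consider the problem

$$
\text{(P)}\quad\begin{cases}
\text{Minimize } l(x(0),x(1))+\int_0^1L(t,x,u,v)\,dt\\
\text{subject to}\\
\dot x=f(t,x,u,v)\quad\text{a.e.},\\
b(t,x,u,v)=0,\quad g(t,x,u,v)\le 0,\quad v\in V(t)\quad\text{a.e.},\\
(x(0),x(1))\in C_0\times C_1,
\end{cases}
$$

with $x\in\mathbb R^n$. Write $w=(u,v)$, $z=(x,w)$ and

$$S(t)=\{z:\ b(t,z)=0,\ g(t,z)\le0,\ v\in V(t)\}.$$

The data $(f,b,g,V)$ form the *system*. A *process* is a pair $z=(x,w)$, with $x$ absolutely continuous and $w$ measurable, such that $\dot x=f(t,z)$ and $z(t)\in S(t)$ a.e. It is *admissible* if it also meets the endpoint constraints. A *weak local minimizer* is an admissible process that is optimal among the admissible processes in some $L^\infty$ neighborhood of it.

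De Pinho [4, Proposition 3.1] showed that normal extremals are weak local minimizers when $f,b,g$ are linear and the other data are convex. The cost may be nonsmooth, because extremals are defined through the joint subdifferential of de Pinho and Vinter [5]. Sufficiency theorems of this type go back to Mangasarian [9], and a version with state constraints is in [1].

The converses known to us originate in Martin's work on invexity [10]; see [3] for optimal control. They treat one cost at a time and characterize sufficiency by the existence of suitable auxiliary variations. They do not identify the systems for which sufficiency holds for *all* convex costs. Theorem 3.1 identifies these systems locally, under a uniform rank condition.

Convexity in $x$ depends on the state coordinates. One may therefore hope for a larger class of systems if only state-independent costs and fixed endpoints are allowed. Theorems 3.2 and 3.3 show, under differentiability and controllability assumptions, that changes of coordinates account for the whole gain. They also give a variational test for linearizability. The classical tests for exact and approximate linearization, due to Krener [7,8], use iterated Lie brackets. Ours needs only one derivative of the data and measurability in time.

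We borrow three ideas. The constraints are removed by a uniform inverse function argument, as in [4,6]. The passage from local supports to convexity is modeled on Tietze's theorem (see [13]). The construction of a state variable by splicing trajectories comes from realization theory (see [14]).

## 2. Preliminaries

The closed unit ball is $\mathbb B$, the essential supremum norm is $\|\cdot\|$, and $\nabla$ is the derivative in $z$. Multipliers are row vectors. The limiting normal cone and subdifferential are denoted by $N$ and $\partial$, so that $\operatorname{co}\partial$ is Clarke's subdifferential [2]. For measurable selections and Castaing representations see [12, Chapter 14]. The letter $C$ denotes positive constants independent of $t$, of small radii and of the processes considered.

Fix a process $\bar z$ on $[0,1]$. A bar denotes evaluation along $\bar z$, and $T_\delta(t)=\bar z(t)+\delta\mathbb B$. Let $\mathcal P_\delta(I)$ be the set of processes on an interval $I$ with $\|z-\bar z\|\le\delta$. Let $\mathcal M_\delta$ consist of the members of $\mathcal P_\delta([0,1])$ with the same endpoints as $\bar x$.

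The following hypotheses are in force for some $\varepsilon>0$.

**(A1)** $f$ is measurable in $t$ and Lipschitz in $z$ on $T_\varepsilon(t)$, with an integrable constant $k_f(t)\ge1$.

**(A2)** $V$ is measurable and has closed values.

**(A3)** $b$ and $g$ are measurable in $t$ and $C^1$ in $z$ on $T_\varepsilon(t)$. Their derivatives have a bound and a modulus of continuity independent of $t$.

**(A4)** There are $\beta,K>0$ such that $\det\Gamma(t)\Gamma(t)^{\mathrm T}\ge K$ a.e., where $\Gamma(t)$ consists of $\bar b_u(t)$ and those rows of $\bar g_u(t)$ for which $\bar g_i(t)\ge-\beta$.

Hypothesis (A4) is Osmolovskii's condition [11]; the matrix is called $\Upsilon_2$ in [4]. Constraints with $\bar g_i(t)<-\beta$ hold strictly on a small tube, and we discard them. We write $c=(b,g)$ for the remaining ones, so that $\Gamma=\bar c_u$. Their number depends measurably on $t$, which we suppress in the notation.

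Two further hypotheses are used only where stated.

**(A5)** $f(t,\cdot)$ is $C^1$ on $T_\varepsilon(t)$ for a.e. $t$.

**(A6)** There are $0<t_0<t_1<1$ such that the system
$$\dot y=\bar f_xy+\bar f_u\eta,\qquad \bar c_xy+\Gamma\eta=0$$
is controllable, with controls $\eta\in L^\infty$, both on $[0,t_0]$ and on $[t_1,1]$.

We say that (P) has *convex objective data* if $C_0,C_1$ are closed and convex, $l$ and $L(t,\cdot)$ are convex, $L$ has the regularity in (A1), and $\bar L$ is integrable. Set $H=pf+qb+rg-L$. An admissible process is a *normal extremal* if there are $p\in W^{1,1}$ and $q,r,\xi\in L^1$ such that

$$(-\dot p,0,\xi)\in\operatorname{co}\partial_{x,u,v}H,\qquad \xi\in\operatorname{co}N_{V(t)}(v),\qquad r\le0,\qquad rg=0\quad\text{a.e.},\tag{1}$$

$$(p(0),-p(1))\in N_{C_0\times C_1}(x(0),x(1))+\partial l(x(0),x(1)).\tag{2}$$

In [4] the subdifferential is also taken in $p$, which only adds the equation $\dot x=f$.

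To remove the constraints, put $R=\Gamma^{\mathrm T}(\Gamma\Gamma^{\mathrm T})^{-1}$ and define $\omega=(\omega_1,\omega_2,\omega_3)$ by

$$\omega=\Psi(t,z):=\big((\mathrm{Id}-R\Gamma)(u-\bar u),\ c(t,z)-\bar c,\ v-\bar v\big).$$

Near $\bar z(t)$, the condition $z\in S(t)$ means that $\omega$ belongs to

$$\Omega(t)=\ker\Gamma(t)\times\{(0,\alpha):\alpha\le-\bar g(t)\}\times(V(t)-\bar v(t)).$$

We call $\omega_1$ the *free control*.

**Lemma 2.1.** *On neighborhoods of size independent of $t$, the equation $\omega=\Psi(t,x,w)$ has a unique solution $w=W(t,x,\omega)$. The map $W$ is measurable in $t$ and has bounded, equicontinuous derivatives in $(x,\omega)$.*

*For any $\tau\in I$, processes on $I$ near $\bar z$ are parametrized by $x(\tau)$ and small measurable selections $\omega$ of $\Omega$. The parametrization is bi-Lipschitz in the supremum norms, uniformly in $\tau$. Under (A5) it is the restriction of a $C^1$ map.*

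**Proof.** By (A3) and (A4), the derivative of $z\mapsto(x,\Psi(t,z))$ at $\bar z(t)$ has a uniformly bounded inverse. The contraction proof of the inverse function theorem therefore works uniformly in $t$, and its iterates are measurable.

Processes correspond to solutions of $\dot x=f(t,x,W(t,x,\omega))$, and Gronwall's inequality gives the Lipschitz bounds. Under (A5), dominated convergence shows that the right side defines a $C^1$ map from $L^\infty$ to $L^1$. The implicit function theorem, applied to the integral equation, gives the last assertion. □

**Lemma 2.2.** *For each $\delta>0$ there are $\delta'>0$ and a countable subset of $\mathcal P_\delta(I)$ whose values at $t$ approximate every point of $S(t)\cap T_{\delta'}(t)$, for a.e. $t\in I$.*

**Proof.** Fix a small $\eta>0$ and a Castaing representation $(\omega^j)$ of $\Omega(t)\cap\eta\mathbb B$. Take the processes with parameter $\omega^j$ whose initial deviation from $\bar x$ is a rational vector of norm less than $C\eta$. They lie in $\mathcal P_\delta(I)$ if $\eta$ is small.

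For small $\delta'$, each $z=(x,w)\in S(t)\cap T_{\delta'}(t)$ satisfies $|x-\bar x(t)|\le\eta$ and $|\Psi(t,z)|\le\eta$. Choose $\omega^j(t)$ close to $\Psi(t,z)$. The process with parameter $\omega^j$ passing through $x$ at time $t$ has a value close to $z$ there. Its initial deviation is less than $C\eta$, and we approximate it by a rational vector. □

**Lemma 2.3.** *Let $X$ be a Banach space, and let $h_z\in X^*$ be given for each process $z$ near $\bar z$. Suppose that for each $\phi\in X$ we have $h_z(\phi)\le0$ on some $\mathcal P_\delta(I)$, with $\delta$ depending on $\phi$. Then $h_z=0$ on some $\mathcal P_\delta(I)$.*

**Proof.** Apply the assumption to $\pm\phi$. It shows that the closed subspaces $\{\phi:h_z(\phi)=0\text{ on }\mathcal P_{1/j}(I)\}$ cover $X$. By Baire's theorem one of them equals $X$. □

Now assume (A5), put $A=\bar f_x$ and $B=\bar f_w$, and consider

$$\dot y=A(t)y+B(t)(w-\bar w(t)).\tag{3}$$

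A *change of variables on $I$* is an $\mathbb R^n$-valued map $\Phi(t,x)$, defined on a tube around $\bar x|_I$, such that $\Phi$ and $\Phi_x$ are continuous, $\Phi(t,\bar x(t))=0$ and $\Phi_x(t,\bar x(t))=\mathrm{Id}$. Its *error* is

$$\mathcal E(\Phi,\delta)=\sup_{(x,w)\in\mathcal P_\delta(I)}\ \max_{t\in I}|\Phi(t,x(t))-y(t)|,$$

where $y$ solves (3) and agrees with $\Phi(t,x(t))$ at the left end of $I$. We say that $\Phi$ *linearizes* the system if its error vanishes for some $\delta>0$.

The *transformed system* has dynamics (3), the same $V$, and constraint functions $\tilde c(t,y,w)=c(t,\Phi^{-1}(t,y),w)$. It satisfies (A1)–(A4) at $(0,\bar w)$, with the same $\Gamma$. Denote its constraint set by $\tilde S(t)$. A linearizing $\Phi$ *makes the system linear-convex* if, for some $\delta>0$, the set $\tilde S(t)\cap((0,\bar w(t))+\delta\mathbb B)$ is convex for a.e. $t\in I$.

**Lemma 2.4.** *If $\Phi$ linearizes the system, then $(x,w)\mapsto(\Phi(\cdot,x),w)$ is a homeomorphism between neighborhoods of the reference processes in the sets of processes of the two systems.*

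**Proof.** Only surjectivity needs proof. Given a transformed process $(y,w)$, set $\omega=\Psi(t,\Phi^{-1}(t,y),w)$. Take the original process with this parameter and the corresponding initial state. Its image is a transformed process with the same parameter and initial state as $(y,w)$. The two coincide by Lemma 2.1. □

## 3. Main results

**Theorem 3.1.** *Assume (A1)–(A4), and consider the following statements.*

(a) *There is $\delta>0$ such that, for all convex objective data, every normal extremal in $\mathcal P_\delta([0,1])$ is a weak local minimizer.*

(b) *The same holds for free endpoints and the costs $\int_0^1\gamma(t)(z-\bar z)\,dt$, $\gamma\in L^1$.*

(c) *There is $\delta>0$ such that, for a.e. $t$, the set $S(t)\cap T_\delta(t)$ is convex and $f(t,\cdot)$ is affine on it.*

*Then* (a)⇒(b)⇒(c). *Under (A5) the three statements are equivalent.*

Under (c), replacing $f$ by an affine extension leaves the nearby processes unchanged. So the only room for extending [4, Proposition 3.1] in this setting is the familiar one of allowing convex constraint sets that are not described by linear functions.

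We turn to state-independent costs, assuming (A5). Let $y_w$ solve (3) with $y_w(0)=0$. Let $\pi_1,\dots,\pi_n$ be the standard basis and $\pi_0=-\sum_{j=1}^n\pi_j$. Define the *test costs*

$$J_j(w)=\pi_jy_w(1)=\int_0^1p_jB(w-\bar w)\,dt,\qquad j=0,\dots,n,$$

where $-\dot p_j=p_jA$ and $p_j(1)=\pi_j$. With both endpoints fixed, $\bar z$ is a normal extremal for each $J_j$: take $p=p_j$ and $(q,r,\xi)=0$. Since $J_j(\bar w)=0$, its largest optimality gap at radius $\delta$ is

$$\Delta(\delta)=\max_{0\le j\le n}\ \sup_{z\in\mathcal M_\delta}\big(-J_j(w)\big).$$

**Theorem 3.2.** *Assume (A1)–(A6). There are a change of variables $\Phi$ on $[t_0,t_1]$ and a constant $C$ such that*

$$\Delta(C\delta)\ge C^{-1}\mathcal E(\Phi,\delta)\quad\text{for all small }\delta>0.\tag{4}$$

*In particular, if $\bar z$ is a weak local minimizer for the $n+1$ test costs with fixed endpoints, then $\Phi$ linearizes the system on $[t_0,t_1]$.*

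**Theorem 3.3.** *Assume (A1)–(A6) and fix the endpoints at those of $\bar x$. Suppose there is $\delta>0$ such that, for all costs $\int_0^1\gamma(t)(w-\bar w)\,dt$ with $\gamma\in L^1$, every normal extremal in $\mathcal M_\delta$ is a weak local minimizer. Then the map $\Phi$ of Theorem 3.2 makes the system linear-convex on $[t_0,t_1]$.*

At an equilibrium the estimate is two-sided and no part of the interval is lost.

**Corollary 3.4.** *Assume (A1)–(A6), with the system autonomous and $\bar z$ constant. There is a time-independent change of variables $\Phi$ on $[0,1]$ such that*

$$n^{-1/2}\Delta(\delta)\le\mathcal E(\Phi,\delta)\le C\Delta(C\delta)\quad\text{for all small }\delta>0.$$

*Moreover, the following are equivalent.*

(i) *There is $\delta>0$ such that, for all convex objective data with fixed endpoints and $L$ independent of $x$, every normal extremal in $\mathcal P_\delta([0,1])$ is a weak local minimizer.*

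(ii) *Some time-independent change of variables makes the system linear-convex on $[0,1]$.*

The costs in (i) may depend on $t$. The implications (c)⇒(a) and (ii)⇒(i) follow from a variant of the usual sufficiency argument.

**Proposition 3.5.** *Assume (A1)–(A5). On an interval $I$, consider convex objective data in either of the following cases:*

1. *condition* (c) *holds;*
2. *a change of variables makes the system linear-convex, the endpoints are fixed, and $L$ is independent of $x$.*

*There is $\delta>0$, independent of the objective data, such that each normal extremal in $\mathcal P_\delta(I)$ is optimal among the admissible processes in $\mathcal P_{2\delta}(I)$.*

**Proof.** By Lemma 2.1, on a ball of fixed radius about $\bar v(t)$ the set $V(t)$ coincides with the projection of the convex constraint set. Hence it is convex there.

Let $z$ be the extremal and $z'$ a competitor. Join them by a segment, taken in the transformed variables in case 2. This gives a curve of processes $z_s$, differentiable in the supremum norm; in case 2 we use Lemma 2.4. Its derivative $\zeta=(\chi,w'-w)$ at $s=0$ satisfies

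$$\dot\chi=\nabla f\,\zeta,\qquad\nabla b\,\zeta=0,\qquad r\nabla g\,\zeta\ge0,\qquad\xi(v'-v)\le0.$$

By (1), $\gamma=p\nabla f+q\nabla b+r\nabla g+(\dot p,0,-\xi)$ is a subgradient of $L(t,\cdot)$ at $z(t)$. The relations above give $\gamma\zeta\ge\frac{d}{dt}(p\chi)$.

In case 1, $\zeta=z'-z$, and the result follows by integration, convexity and (2). In case 2, $\chi$ vanishes at both ends and the $x$-component of $\gamma$ is zero. Thus $\int_I\gamma(z'-z)\,dt=\int_I\gamma\zeta\,dt\ge0$, and convexity again applies. □

The following examples mark the limits of the theorems. In all three, $\bar z=0$ and there is no control $v$.

The first two have no mixed constraints. For such a system, if $\Phi$ linearizes it and $f$ is smooth near time $t$, then

$$\Phi_x(t,x)\big(f(t,x,u)-f(t,x,0)\big)=B(t)u\tag{5}$$

for small $(x,u)$. To see this, compare the trajectories leaving $(t,x)$ with the constant controls $u$ and $0$.

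**Example 3.6 ($n$ costs are too few).** Let $\dot x=Ax+Bu$ be autonomous and controllable, with both endpoints fixed at $0$. Take any $n$ convex integrands $L_j(t,u)$ for which $0$ is a normal extremal, with costates $p_j(t)=p_j(0)e^{-At}$. Since $n$ vectors cannot positively span $\mathbb R^n$, there is $d\ne0$ with $p_j(0)d\le0$ for all $j$. The system

$$\dot x=Ax+Bu+|u|^2e^{At}d$$

has the same linearization and satisfies (A1)–(A6). Its admissible processes obey

$$\int_0^1\big(L_j(t,u)-L_j(t,0)\big)\,dt\ge\int_0^1p_jBu\,dt=-p_j(0)d\int_0^1|u|^2dt\ge0.$$

Thus $0$ is optimal for all $n$ costs. Yet (5) fails at $x=0$ for every $t$.

**Example 3.7 (controllability is needed at both ends).** For $x,u\in\mathbb R^2$, let $f=u$ on $[0,\frac13]$ and $f=(0,x_1u_2)$ on $(\frac13,1]$. The linearization is controllable on $[0,\frac13]$. Fix any endpoints and write $\kappa=x_1(1)$. Every admissible process has $x_1=\kappa$ on $[\frac13,1]$.

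Along a normal extremal for a convex $L(t,u)$, condition (1) gives a subgradient $\gamma$ equal to a constant $(a_1,a_2)$ on $[0,\frac13]$ and to $(0,\kappa a_2)$ afterwards. Then $\int_0^1\gamma u\,dt=(a_1,a_2)(x(1)-x(0))$ for every admissible process, so the extremal is globally optimal. But $B=0$ after time $\frac13$, and (5) fails there whenever $x_1u_2\neq0$. Reversing time gives an example for the other end.

**Example 3.8 (full rank of the active constraints is not enough).** Let $(\tau_j)$ be dense in $[0,1]$ and put

$$a(t)=-\Big(1+\sum_j2^{-j}|t-\tau_j|^{-1/2}\Big)^{-1}.$$

The series is integrable, so $a<0$ a.e., while $a$ has essential supremum $0$ on every interval. Consider $\dot x=u$ in $\mathbb R^2$ with

$$g=a(t)-x_2-x_1^2\le0.$$

By continuity every process satisfies $x_2+x_1^2\ge0$, so the constraint is inactive a.e. The rank hypothesis of [4], which concerns only the active constraints, therefore holds vacuously at every process.

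Every normal extremal has $r=0$. For convex objective data it is thus optimal even with the constraint deleted, and (a) holds. However, $S(t)\cap T_\delta(t)$ is not convex when $|a(t)|<\delta/2$. So (c) fails, and (A4) cannot be replaced by that hypothesis in Theorem 3.1.

## 4. Proof of Theorem 3.1

The implication (a)⇒(b) is immediate, and Proposition 3.5 gives (c)⇒(a) under (A5). Assume (b). We prove (c) in four steps, with $I=[0,1]$.

*Step 1. The set $V(t)$ is convex on a ball of fixed radius about $\bar v(t)$.*

Lemma 2.1 associates with each selection $v$ of $V$ near $\bar v$ a process $z[v]$ having that $v$-component. It depends continuously on $v$, and $z[\bar v]=\bar z$.

Suppose that, for every large $j$, the set $V(t)\cap(\bar v(t)+j^{-1}\mathbb B)$ is nonconvex for a set of times of positive measure. Choose pairwise disjoint subsets $E_j$ of these sets, each of positive measure, for $j\ge j_0$.

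On $E_j$, measurably select two points $v',v''$ of that intersection whose midpoint $v^\circ$ is not in $V(t)$. Also select a nearest point $v\in V(t)$ to $v^\circ$. Then $|v-\bar v|\le2/j$, and $\xi=(v^\circ-v)^{\mathrm T}$ belongs to $N_{V(t)}(v)$. Since $\xi(v^\circ-v)>0$, we may label the points so that $\xi(v'-v)>0$. Outside $\bigcup E_j$, put $v=\bar v$ and $\xi=0$.

The process $z[v]$ is a normal extremal for the linear cost with coefficient $\gamma=(0,0,-\xi)$; take $(p,q,r)=0$. For large $j_0$ it is therefore a weak local minimizer. But replacing $v$ by $v'$ on $E_j$ alone lowers the cost and changes $v$ by at most $3/j$. Letting $j\to\infty$ gives a contradiction.

*Step 2. The dynamics are affine on the constraint set.*

Choose a measurable matrix $D(t)$ such that $pD(t)\in\operatorname{co}\partial_z(pf)(t,\bar z(t))$ for all $p$. This is possible because the set of such matrices is closed, depends measurably on $t$, and contains Clarke's generalized Jacobian [2, Theorem 2.6.6]. We have $|D|\le k_f$.

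For $p\in C^1$ with $p(0)=p(1)=0$, the process $\bar z$ is a normal extremal for $L=\dot p(x-\bar x)+pD(z-\bar z)$. Integration by parts shows that the cost of a process $z$ is

$$-\int_0^1p\big[f(t,z)-\bar f-D(z-\bar z)\big]dt.$$

By (b) and Lemma 2.3, the bracket vanishes a.e. for every process in some $\mathcal P_\delta(I)$. By Lemma 2.2, it vanishes on $S(t)\cap T_{\delta'}(t)$ for a.e. $t$.

Hypothesis (b) also yields the following property.

**(S)** For some $\delta_0>0$, whenever $z\in\mathcal P_{\delta_0}(I)$ and $q,r\in L^1$ satisfy $r\ge0$ and $rg(t,z)=0$, we have

$$\int_I\big(q\nabla b(t,z)+r\nabla g(t,z)\big)(z'-z)\,dt\le0\tag{6}$$

for all processes $z'$ in a neighborhood of $z$, which may depend on $z,q,r$.

Indeed, the multipliers $p=0$, $-q$, $-r$, $\xi=0$ make $z$ a normal extremal for the linear cost with coefficient $-q\nabla b-r\nabla g$.

We now replace $f$ by $\bar f+D(z-\bar z)$, which does not change the nearby processes. The remaining steps use only (A1)–(A4), affine dynamics, the conclusion of Step 1, and (S). They apply on any interval $I=[\tau_0,\tau_1]$.

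*Step 3. The equality constraint may be replaced by its linearization.*

Put $b^0(t,z)=\nabla b(t,\bar z)(z-\bar z)$. Apply (S) at $\bar z$ with $r=0$, and then Lemmas 2.3 and 2.2. This shows that $b^0=0$ on $S(t)$ within a fixed tube.

Conversely, let $z$ lie in a smaller tube and satisfy $b^0=0$, $g\le0$ and $v\in V(t)$. Replace the $b$-components of $\Psi(t,z)$ by zero, call the result $\omega'$, and set $z'=(x,W(t,x,\omega'))$. Then $z'\in S(t)$, so $b^0(t,z')=0$.

Hence $z$ and $z'$ have the same image under $(x,\Psi^0)$, where $\Psi^0$ is defined like $\Psi$ with $b^0$ in place of $b$. By Lemma 2.1 this map is injective on a fixed tube. Thus $z=z'\in S(t)$.

*Step 4. The segment between two processes near $\bar z$ consists of processes.*

We correct the segment so that it satisfies the inequalities, and then show that the correction is zero.

Write $D=(D_x,D_u,D_v)$. Let $\mathbf 1$ be the vector of ones and put

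$$e=-R\binom{0}{\mathbf 1},\qquad \hat e=(0,e,0),\qquad M=-R\bar c_x.$$

Then $\bar b_ue=0$, $\bar g_ue=-\mathbf 1$ and $\bar b_x+\bar b_uM=0$. On a small tube, $\nabla g_i\,\hat e\le-\frac12$ for every $i$. Consequently

$$\varphi(t,z)=\min\{\sigma\ge0:\ g(t,z+\sigma\hat e)\le0\}$$

is defined on a smaller tube. It is measurable in $t$, uniformly Lipschitz in $z$, and zero at $\bar z(t)$.

For a bounded scalar function $\lambda$, set $Y[\lambda]=(X,MX,0)$, where

$$\dot X=(D_x+D_uM)X+D_ue\lambda,\qquad X(\tau_0)=0.$$

Adding $Y[\lambda]+\lambda\hat e$ preserves both the differential equation and $b^0=0$. Variation of constants gives

$$Y[\lambda](t)=\int_{\tau_0}^tQ(t,\tau)\lambda(\tau)\,d\tau,\qquad|Q(t,\tau)|\le Ck_f(\tau).\tag{7}$$

Take $z_0,z_1\in\mathcal P_\delta(I)$ with $\delta$ small, and let $z_s=(1-s)z_0+sz_1$. The equation

$$\lambda_s=\varphi(t,z_s+Y[\lambda_s])$$

amounts to a Lipschitz differential equation for $X$. It has a unique solution $\lambda_s\ge0$. This solution is continuous in $s$ in the supremum norm, with $\|\lambda_s\|\le C\delta$ and $\lambda_0=\lambda_1=0$. By Steps 1 and 3,

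$$\hat z_s=z_s+Y[\lambda_s]+\lambda_s\hat e$$

is a process in $\mathcal P_{\delta_0}(I)$.

Fix $s\in(0,1)$ and let $E=\{t:\lambda_s(t)>0\}$. For $t\in E$ some inequality constraint is active at $\hat z_s(t)$; let $i(t)$ be the first. Define

$$\nu=\frac{\nabla g_{i(t)}(t,\hat z_s)}{|\nabla g_{i(t)}(t,\hat z_s)\hat e|}\quad\text{on }E,\qquad\nu=0\quad\text{elsewhere}.$$

Then $|\nu|\le C$, and $\nu\hat e=-1$ on $E$. For scalar $\theta\in L^1$, put

$$(G\theta)(\tau)=\int_\tau^{\tau_1}\theta(t)\nu(t)Q(t,\tau)\,dt.$$

By (7), $|G\theta(\tau)|\le C_*k_f(\tau)\int_\tau^{\tau_1}|\theta|$, where $C_*$ does not depend on $s$. Introduce the weight

$$\rho(t)=k_f(t)\exp\Big(4C_*\int_t^{\tau_1}k_f\Big).$$

In the norm $\|\theta/\rho\|$ the operator $G$ has norm at most $\frac14$. Hence $\theta=\rho+G\theta$ has a solution with $|G\theta|\le\rho/3$. In particular, $\theta$ is positive and integrable.

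The function $\theta\nu$ has the form $r\nabla g(t,\hat z_s)$ allowed in (S). Apply (6) to $\hat z_s$ and $\hat z_{s'}$, for $s'$ near $s$, and write $\mu=\lambda_{s'}-\lambda_s$. Fubini's theorem gives

$$(s'-s)\int_I\theta\nu(z_1-z_0)\,dt\le\int_E(\theta-G\theta)\mu\,dt-\int_{I\setminus E}(G\theta)\mu\,dt\le\int_I\rho\mu\,dt.\tag{8}$$

The last inequality holds because $\theta-G\theta=\rho$, $|G\theta|\le\rho$, and $\mu\ge0$ outside $E$.

Consider $\Theta(s)=\int_I\rho\lambda_s\,dt$. It is continuous, nonnegative, and zero at $0$ and $1$. By (8), at every interior point it has a local affine minorant that touches its graph there. If its maximum were positive, the minorant at the largest maximizer would have slope zero. Then $\Theta$ would be constant near that point, a contradiction.

Thus $\lambda_s=0$ for all $s$, and each $z_s$ is a process. Apply this to rational $s$ and all pairs in the countable family of Lemma 2.2. Since $S(t)$ is closed in the tube, $S(t)\cap T_{\delta'}(t)$ is convex for a.e. $t$. Together with Step 2, this proves (c). □

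## 5. Proofs of Theorems 3.2 and 3.3 and Corollary 3.4

Let $I=[t_0,t_1]$. Hypothesis (A6) says that, on each outer interval, the derivative of the final state with respect to the free control is onto. On each of these intervals choose an $n$-dimensional space of free controls on which this derivative is invertible.

By the inverse function theorem, every $z\in\mathcal P_\delta(I)$ with $\delta$ small has an extension $\operatorname{Ext}z\in\mathcal M_{C\delta}$. Its two outer parts are $C^1$ functions of $x(t_0)$ and $x(t_1)$, and $\operatorname{Ext}\bar z=\bar z$.

*Step 1. Splicing processes.*

For $z\in\mathcal M_\delta$, every coordinate of $y_w(1)$ is at least $-\Delta(\delta)$, and their sum is at most $\Delta(\delta)$. Hence $|y_w(1)|\le C\Delta(\delta)$.

Suppose $z,z'\in\mathcal M_\delta$ and $x(t)=x'(t)$ at some time $t$. Following $z$ up to time $t$ and $z'$ afterwards gives a process $z''\in\mathcal M_\delta$. On $[t,1]$ the difference $y_{w''}-y_{w'}$ solves $\dot y=Ay$, and its final value has norm at most $C\Delta(\delta)$. Since $y_{w''}(t)=y_w(t)$, we obtain

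$$|y_w(t)-y_{w'}(t)|\le C\Delta(\delta).\tag{9}$$

*Step 2. Construction of $\Phi$ and proof of Theorem 3.2.*

For small $a\in\mathbb R^n$, take the process on $I$ with $\omega=0$ and $x(t_0)=\bar x(t_0)+a$. Denote its extension by $(x_a,w_a)$.

The maps $a\mapsto x_a-\bar x$ and $a\mapsto y_{w_a}$ are $C^1$ with values in the continuous functions. Their derivatives at $0$ coincide, since both solve the same linear equation with zero value at time $0$. On $I$ this common derivative is a fundamental matrix, so its inverse is uniformly bounded. The formula

$$\Phi(t,x_a(t))=y_{w_a}(t)$$

therefore defines a change of variables on $I$.

If $z\in\mathcal M_\delta$ and $t\in I$, then $x(t)=x_a(t)$ for some $|a|\le C\delta$. By (9),

$$|\Phi(t,x(t))-y_w(t)|\le C\Delta(C\delta).\tag{10}$$

Apply (10) to the extension of a process in $\mathcal P_\delta(I)$. Changing the value of the linear trajectory at $t_0$ to $\Phi(t_0,x(t_0))$ adds an error of the same order. This proves (4). □

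*Step 3. A criterion for normal extremality.*

Assume the hypothesis of Theorem 3.3. Step 1 of Section 4 still applies. Its cost involves only $v$, and the final state of $z[v]$ can be restored, continuously in $v$, by a free control. Hence $\Omega'(t)=\Omega(t)\cap\eta\mathbb B$ is convex for some fixed $\eta>0$.

Let $z\in\mathcal M_\delta$, with $\delta$ small enough that its parameter satisfies $\|\omega\|\le\eta/2$. Let $J=\int_0^1\gamma(w-\bar w)\,dt$. We claim that $z$ is a normal extremal for $J$ if $J$ has nonnegative right derivative along every $C^1$ curve of admissible processes starting at $z$.

Regard $J$ and the final state $Z=x(1)$ as $C^1$ functions of the parameter, with derivatives $J'$ and $Z'$ at $\omega$. For small $\delta$, the map $Z'$ has a linear right inverse $\Lambda$ taking values in the free controls. Given a selection $\omega'$ of $\Omega'$, the implicit function theorem yields admissible parameters

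$$\omega+s(\omega'-\omega)+\Lambda a(s),\qquad a(0)=0,\quad a'(0)=-Z'(\omega'-\omega),$$

for small $s\ge0$. Thus $(J'-\pi Z')(\omega'-\omega)\ge0$, where $\pi=J'\Lambda$.

Put $h=pf(t,x,W)-\gamma W$, with $W=W(t,x,\omega)$, and solve $-\dot p=h_x$, $p(1)=\pi$ along $z$. Integration by parts turns the last inequality into

$$\int_0^1h_\omega(\omega'-\omega)\,dt\le0.$$

Since $\omega'$ is arbitrary, $h_\omega\in N_{\Omega(t)}(\omega(t))$ a.e. Therefore $h_\omega=(0,-(q,r),\xi)$, with integrable $q,r,\xi$ satisfying $r\le0$, $rg=0$ and $\xi\in N_{V(t)}(v)$. Differentiating the identity $pf-\gamma w=h(t,x,\Psi(t,z))$ gives

$$\nabla(pf+qb+rg-\gamma w)=(-\dot p,0,\xi).$$

This is (1). Condition (2) is automatic for fixed endpoints, so the claim is proved.

*Step 4. Proof of Theorem 3.3.*

The hypothesis covers the test costs, so $\Delta(\delta)=0$ for small $\delta$. Hence $\Phi$ linearizes the system. By (10), $\Phi(t,x(t))=y_w(t)$ on $I$ for all admissible processes near $\bar z$.

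We verify (S) for the transformed system. Let $\tilde z$ be one of its processes near $(0,\bar w)$, let $q,r$ be as in (S), and put

$$\nu=q\nabla\tilde b(t,\tilde z)+r\nabla\tilde g(t,\tilde z).$$

Let $z$ be the extension of the preimage of $\tilde z$ given by Lemma 2.4. By Fubini's theorem,

$$J(w')=-\int_I\nu\cdot(y_{w'},\,w'-\bar w)\,dt$$

has the form $\int_0^1\gamma(w'-\bar w)\,dt$ with $\gamma\in L^1$.

Along a $C^1$ curve $z_s$ of admissible processes starting at $z$,

$$\int_I(q\tilde b+r\tilde g)(t,y_{w_s},w_s)\,dt\le0,$$

with equality at $s=0$. So the right derivative of $J(w_s)$ at $0$ is nonnegative. By Step 3, $z$ is a normal extremal for $J$, and by hypothesis it is a weak local minimizer. Comparing it with the extended preimages of transformed processes near $\tilde z$ gives (6).

Steps 3 and 4 of Section 4 now apply to the transformed system on $I$. They show that its constraint set is convex within a fixed tube. □

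*Step 5. Proof of Corollary 3.4.*

The linear system in (A6) is now autonomous, hence controllable on every interval. Take $I=[\frac14,\frac34]$ and put $\Phi_*(x)=\Phi(\frac12,x)$.

For $x$ near $\bar x$ there is a process of duration $\frac12$ that starts and ends at $\bar x$, passes through $x$ at its midpoint, and stays within $C|x-\bar x|$ of $\bar z$. Center it at any $t\in I$ and extend it by $\bar z$. The resulting value $y_w(t)$ does not depend on $t$. By (10),

$$|\Phi(t,x)-\Phi_*(x)|\le C\Delta(C|x-\bar x|).\tag{11}$$

Thus (4) holds for $\Phi_*$ on $I$ and, by translation, on both halves of $[0,1]$. Joining the two estimates with Gronwall's inequality gives $\mathcal E(\Phi_*,\delta)\le C\Delta(C\delta)$ on $[0,1]$.

For $z\in\mathcal M_\delta$, the function $\Phi_*(x(t))$ vanishes at $t=0$ and $t=1$. Hence $|y_w(1)|\le\mathcal E(\Phi_*,\delta)$. Since $|\pi_j|\le\sqrt n$, the other inequality follows.

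Under (i), $\Delta$ vanishes for small radii. Then $\Phi_*$ linearizes the system, and (11) gives $\Phi(t,\cdot)=\Phi_*$ near $\bar x$. The transformed constraint set is independent of time, and it is convex near $(0,\bar w)$ by Theorem 3.3. This proves (ii). The converse is case 2 of Proposition 3.5. □
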